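# A SHARP THRESHOLD FOR SPURIOUS OSCILLATIONS IN THE AVERAGE OF SYNCHRONIZED CURVES

Claude

*Autonomous unpublished manuscript*

Noisy curves are aligned before averaging so that small common features survive. We determine when the alignment creates features of its own. The estimator is the global least squares alignment of Wang and Gasser with a fixed quadratic penalty on the warping functions. The errors are Gaussian, the noise-free alignment problem is nondegenerate, and the number of curves is large. Each curve is smoothed with bandwidth $b$ from $n$ observations of variance $\sigma^2$, and $\theta=\sigma^2/(nb^2)$ is held fixed as $n\to\infty$.

We find an explicit critical value $\theta_c$. For $\theta<\theta_c$ the aligned average differs from its noise-free counterpart by a fixed bias function times $b$, up to $o_p(b)$ in $L^2$. For $\theta>\theta_c$ it also carries oscillations of order $b$, whose distribution in time and frequency solves a limiting variational problem. If the most sensitive time and frequency are unique and nondegenerate, the oscillations begin there. In that case, for $\theta=(1+\delta)\theta_c$ and small $\delta$, their normalized energy has exact order $1/\log(1/\delta)$ and the number of peaks of the average tends to infinity. The number of peaks also diverges for all large $\theta$. This happens even when all true curves are the same straight line.

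*Key words and phrases.* Curve registration, dynamic time warping, phase transition, spurious peaks, structural average, Wigner measure.

**1. Introduction.** Suppose that $m$ curves are recorded with error,

$$y_{ij}=f_i(j/n)+\varepsilon_{ij},\qquad i=1,\dots,m, \tag{1}$$

where the $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$. When the curves differ in timing, their pointwise mean blurs the features they share. Kneip and Gasser (1992) therefore averaged the curves after transforming their time axes. Ramsay and Li (1998) and Wang and Gasser (1997, 1999) estimated the transformations without landmarks. The last of these papers obtains all of them from one penalized minimization problem.

The attraction of such an average is that it shows details which cannot be seen otherwise. This makes it important to know whether the details are real. Wang and Gasser (1999), Section 5.2, found a small peak near age 10 in the average growth velocity of boys and left its meaning open. Since the transformations are fitted to the same data that are then averaged, they can line up the errors as well as the signals.

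Several forms of this danger are known. Allassonnière, Amit and Trouvé (2007) exhibited a bias in templates obtained by alternating alignment and averaging. Miolane, Holmes and Pennec (2017) and Devilliers, Pennec and Allassonnière (2017) quantified it for isometric group actions. The latter authors suggested that nonisometric deformations, such as time warping, may produce artificial details, and they left this case open. Balanov, Huleihel and Bendory (2024) and Yin and Ling (2026) showed that pure noise inherits the structure of an external template to which it is aligned by shifts or rotations. Kim, Dasgupta and Srivastava (2023) documented spurious peaks in elastic averages and gave an empirical rule for choosing the penalty. Positive results, such as those of Bigot and Gendre (2013) and Chakraborty and Panaretos (2021), give conditions for convergence of a registered mean. To our knowledge, no earlier result locates the point at which a penalized alignment, with no external template, begins to create features, or describes these features.

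We do both for a fixed penalty and a nondegenerate noise-free problem. The relevant bandwidths are of order $n^{-1/2}$. They are small for a single curve, but the bandwidth $(mn)^{-1/5}$ suited to an average reaches this order when $m\asymp n^{3/2}$. The threshold is given by a formula involving the kernel and the Green functions of the noise-free problem. Above it the errors of the individual curves lock onto a common ripple, which additional curves do not average out.

Section 2 defines the estimator and lists the assumptions. Section 3 introduces the limiting problem and the critical value. The theorems are stated in Section 4 and proved in Sections 5–7.

**2. The aligned average.** Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\operatorname{ave}$ for $m^{-1}\sum_i$. Positive constants $c,C$ may change from line to line.

Fix $a>0$ and $\Delta>1$. Let $\mathcal G$ be the set of Lipschitz maps $G$ of $[0,1]$ onto itself with $1/\Delta\le G'\le\Delta$. Given smoothed curves $Y_i$, minimize

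$$\mathcal F(\mu,G_1,\dots,G_m)=\operatorname{ave}\left[\|Y_i\circ G_i-\mu\|^2+a\|G_i'-1\|^2\right] \tag{2}$$

over $\mu\in L^2[0,1]$ and $G_i\in\mathcal G$. Any minimizer satisfies $\hat\mu=\operatorname{ave}Y_i\circ\hat G_i$. Let $\mathcal F^0$ be the same criterion with $f_i$ in place of $Y_i$, and let $(\mu_0,g_1,\dots,g_m)$ be its minimizer. As in Wang and Gasser (1999), the target is $\mu_0$.

All limits are taken as $b\to0$. The curves $f_i$ are deterministic and may depend on $b$.

ASSUMPTION 1. The $f_i$ are bounded in $C^2[0,1]$, and the $Y_i$ are continuous with

$$Y_i=f_i+X_i+e_i,\qquad X_i(s)=\sqrt\theta\int K\Big(\frac{s-x}{b}\Big)\,dW_i(x),\qquad \max_i\|e_i\|_\infty=o_p(b).$$

Here $\theta>0$ is fixed, the $W_i$ are independent Brownian motions on $\mathbb R$, and $K\in C^2(\mathbb R)$ is nonzero with support in $[-1,1]$. Moreover $m\ge b^{-7/4}$ and $\log m=O(\log(1/b))$.

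ASSUMPTION 2. There is $\Delta_0<\Delta$ with $1/\Delta_0\le g_i'\le\Delta_0$. For all $\mu$ and all warping functions with $1/(2\Delta)\le G_i'\le2\Delta$,

$$\mathcal F^0(\mu,G_1,\dots,G_m)-\mathcal F^0(\mu_0,g_1,\dots,g_m)\ge c\left(\|\mu-\mu_0\|^2+\operatorname{ave}\|G_i'-g_i'\|^2\right).$$

ASSUMPTION 3. The empirical distribution of the pairs $(f_i,g_i)$ converges weakly on $C^1\times C^1$ to a distribution $\Pi$.

The Euler equations are $ag_i''=(f_i\circ g_i-\mu_0)\,f_i'\circ g_i$. Hence the $g_i$, their inverses and $\mu_0$ are bounded in $C^2$. In particular Assumption 3 always holds along subsequences. It implies that $\mu_0\to\mu_\infty=E_\Pi[f\circ g]$ in $C^1$.

REMARK 2.1. Assumption 1 holds for the estimator of Gasser and Müller (1984) in model (1), with $\theta=\sigma^2/(nb^2)$, if $K$ is symmetric with integral one and the design extends slightly beyond $[0,1]$. Indeed, represent the errors as scaled increments of $W_i$. The bias is $O(b^2)$. Replacing the kernel by its averages over design cells adds a smooth Gaussian process of variance $O(b^3)$, whose maximum over $s$ and $i$ is $O_p(b^{3/2}\log(1/b))$. The condition on $m$ allows $m\asymp n$ and every higher power of $n$. The same argument covers the alignment of $l$th derivatives of curves bounded in $C^{l+2}$, with the derivative kernel as $K$ and $\theta=\sigma^2/(nb^{2l+2})$.

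REMARK 2.2. Assumption 2 holds for any curves bounded in $C^2$ once $a$ is large enough. To see this, extend the $f_i$ to $\mathbb R$, drop the slope constraints and eliminate $\mu$. The second derivative of the data term in a direction $(v_i)$ is at least $-C\operatorname{ave}\|v_i\|^2$. The criterion is therefore strongly convex for large $a$, and the Euler equations give $|g_i'-1|\le C/a$.

The assumption holds for every $a>0$ when all $f_i$ equal one curve $\psi$, because $\|\mu-\psi\|\le\|\mu-\psi\circ G\|+C\|G'-1\|$.

REMARK 2.3. Criterion (2) is criterion (4)–(5) of Wang and Gasser (1999) with their weight $\alpha=1$, or $\alpha=0$ if derivatives are aligned. It combines their quadratic penalty with their bounds on the slopes. We omit their division by supremum norms and do not treat intermediate weights.

**3. A limiting variational problem.**

3.1. *Energy in time and frequency.* Let $\zeta_b$ be bounded in $L^2[0,1]$ and extended by zero. A finite measure $\nu$ on $[0,1]\times[0,\infty)$ is its *Wigner measure* if

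$$\iint\varphi(t,y)\,\zeta_b(t)\zeta_b(t+by)\,dy\,dt\to\int\Big[\int\varphi(t,y)\cos(ky)\,dy\Big]\nu(dt,dk) \tag{3}$$

for all continuous $\varphi$ with compact support. Mass at $(t,k)$ represents an oscillation near time $t$ with angular frequency $k/b$. Every bounded sequence has a subsequence with a Wigner measure, and its total mass satisfies $|\nu|\le\liminf\|\zeta_b\|^2$ along that subsequence [Gérard (1991), Lions and Paul (1993)].

Conversely, every finite $\nu$ arises from a weakly null sequence with $\|\zeta_b\|^2\to|\nu|$. For a point mass at $(t_0,k_0)$ with $0<t_0<1$ and $k_0>0$, take a multiple of $b^{-1/4}\phi((t-t_0)/\sqrt b)\cos(k_0t/b)$ with $\phi$ a smooth bump. Finite sums and a diagonal argument give the general case.

3.2. *Formalization of the problem.* For $(f,g)$ in the support of $\Pi$, put $h=g^{-1}$ and

$$Q(u)=\int_0^1\Big[\frac{a\,u'^2}{h'^3}+f'\,(\mu_\infty'\circ h)\,u^2\Big]ds,\qquad u\in H_0^1[0,1].$$

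This is the second variation of the noise-free cost of one curve when $h$ is perturbed by $u$. We show in Section 5.3 that $Q(u)\ge c\|u'\|^2$. With $\hat K(k)=\int K(x)e^{-ikx}dx$, define

$$\chi(t)=\sup_{u\ne0}\frac{u(g(t))^2}{Q(u)},\qquad S(t,k)=\frac{|\hat K(k/g'(t))|^2}{g'(t)}.$$

Thus $\chi$ is the diagonal of the Green function of $Q$, and $S$ is the local spectrum of the warped noise. Note that $S\le C(1+k^2)^{-2}$.

For a finite measure $\nu$, let $V_\nu$ be the centered Gaussian process on $\{u\in H^1:u(0)=0\}$ with covariance

$$E\,V_\nu(u)V_\nu(v)=\theta\int S(t,k)\cos\big(k\,(u-v)(g(t))\big)\,\nu(dt,dk). \tag{4}$$

Its law is invariant under translations of $u$. The limiting problem is to maximize

$$J(\nu)=\Phi(\nu)-|\nu|,\qquad \Phi(\nu)=E_\Pi\,E\sup_{u\in H_0^1}\big[2V_\nu(u)-Q(u)\big]. \tag{5}$$

The term $|\nu|$ is the cost of putting a ripple into the average. The term $\Phi(\nu)$ is what the curves gain by aligning their errors to that ripple. Finally let

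$$\lambda(t,k)=E_\Pi\big[\chi(t)\,k^2S(t,k)\big],\qquad \theta_c=\frac1{\max_{t,k}\lambda(t,k)}. \tag{6}$$

The function $\lambda$ is continuous and not identically zero. It vanishes at $t=0,1$ and at $k=0,\infty$. Hence its maximum is attained at an interior point $(t_*,k_*)$. The next assumption is used only to describe the onset.

ASSUMPTION 4. With $\operatorname{dist}(t,k)=\min(1,|t-t_*|+|k-k_*|)$, we have $\lambda(t_*,k_*)-\lambda(t,k)\ge c\operatorname{dist}(t,k)^2$.

3.3. *Relations to models.* Suppose that all $f_i$ equal $\psi$, so that there is nothing to align. Then $\chi$ is the diagonal of the Dirichlet Green function of $-a\,d^2/dt^2+\psi'^2$, and

$$\theta_c=\frac1{\kappa\max_t\chi(t)},\qquad \kappa=\max_kk^2|\hat K(k)|^2.$$

If $\psi$ is a line of slope $L>0$ and $\omega=L/\sqrt a$, then $\chi(t)=\sinh(\omega t)\sinh(\omega(1-t))/(a\omega\sinh\omega)$. Therefore $t_*=1/2$ and

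$$\theta_c=\frac{2L\sqrt a}{\kappa\tanh\big(L/(2\sqrt a)\big)}.$$

For constant curves this becomes $\theta_c=4a/\kappa$. In both cases Assumption 4 holds if $k|\hat K(k)|$ has a unique nondegenerate maximum on $k>0$. An example is the cubic B-spline on $[-1,1]$, for which $k_*\approx3.38$ and $\kappa\approx4.31$.

**4. Statistical analysis.** Assumptions 1–3 are in force throughout, and $\hat\mu$ is any global minimizer of (2).

THEOREM 4.1. *There are a deterministic function $\xi_0\in L^2[0,1]$, independent of $b$, and events $\Omega_b$ with $P(\Omega_b)\to1$, with the following property. For any choice of outcomes in $\Omega_b$, the functions $\zeta_b$ defined by*

$$\hat\mu=\mu_0+b\,\xi_0+b\,\zeta_b$$

*are bounded in $L^2$ and tend weakly to zero. If they have Wigner measure $\nu$ along a subsequence, then $\nu$ maximizes $J$, and $\|\zeta_b\|^2\to|\nu|$ along that subsequence.*

THEOREM 4.2. *The oscillating part $\zeta_b$ behaves as follows.*

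(i) *If $\theta<\theta_c$, then $\|\zeta_b\|\to0$ in probability.*

(ii) *If $\theta>\theta_c$, then $P(\|\zeta_b\|\ge c)\to1$ for some $c>0$.*

(iii) *Under Assumption 4 there is $\delta_0>0$ such that, for $\theta=(1+\delta)\theta_c$ with $0<\delta<\delta_0$,*

$$P\Big(\frac{c}{\log(1/\delta)}\le\|\zeta_b\|^2\le\frac{C}{\log(1/\delta)}\Big)\to1.$$

*Moreover every maximizer $\nu$ of $J$ satisfies $\int\operatorname{dist}^2d\nu\le C\delta|\nu|$.*

(iv) *There is $\theta_1$ such that $P(c\theta^2\le\|\zeta_b\|^2\le C\theta^2)\to1$ for $\theta>\theta_1$.*

*The constants in* (iii) *and* (iv) *do not depend on $\theta$.*

To count peaks while ignoring negligible ones, let $\mathcal N_b(\epsilon)$ be the least number of monotone pieces of a function within $L^2$ distance $\epsilon b$ of $\hat\mu$.

THEOREM 4.3. (i) *Let $\theta<\theta_c$ and $\mu_\infty'\neq0$ almost everywhere. Then $\hat\mu$ is within $L^2$ distance $o_p(b)$ of a $C^1$ function whose derivative has everywhere the same sign as $\mu_0'$.*

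(ii) *For suitable $\delta_0$ and $\theta_1$, we have $\mathcal N_b(\epsilon_b)\to\infty$ in probability, for every $\epsilon_b\to0$, in each of these cases:*

- (a) *Assumption 4 holds and $\theta_c<\theta<(1+\delta_0)\theta_c$;*
- (b) *$\theta>\theta_1$;*
- (c) *$\mu_\infty$ is constant and $\theta>\theta_c$.*

*In these cases the number of local maxima of $\hat\mu$ itself tends to infinity in probability.*

REMARK 4.1. The oscillations are caused by estimating the warping functions. If the $g_i$ were known, the average $\operatorname{ave}Y_i\circ g_i$ would differ from $\mu_0$ by $O_p(\sqrt{b/m})+o_p(b)=o_p(b)$ for every $\theta$.

Near the threshold the position and frequency of the artifact are determined by $\Pi$, $a$ and the smoother. Independent studies using the same procedure would therefore find it in the same place. We make no claim about the particular peak in the growth data.

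REMARK 4.2. The statements below the threshold are in mean square, and they do not exclude extra peaks of $L^2$ size $o(b)$. For nonconstant $\mu_\infty$ and intermediate $\theta>\theta_c$, we prove that oscillations are present but not that they change the sign of the slope. The case $\theta=\theta_c$ is not treated.

REMARK 4.3. The supremum in (5) is the ground state problem of an elastic line in a random potential, and we borrow ideas from that subject. The linearization in Lemma 6.1 is the random force model of Larkin (1970). Its accuracy to all orders in Lemma 6.2 is an elementary instance of dimensional reduction [Parisi and Sourlas (1979)]. Part (iv) of Theorem 4.2 follows the scaling argument of Imry and Ma (1975). Lemma 7.1 uses the tilt symmetry of Schulz, Villain, Brézin and Orland (1988).

**5. Reduction to the limiting problem.** We first remove from each warping function its direct response to the noise. The remaining interaction between noise and average is close to a stochastic integral, which converges to $V_\nu$.

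We need a standard chaining bound. The set $\{u:u(0)=0,\|u'\|\le R\}$ has $\epsilon$-entropy at most $CR/\epsilon$ in the supremum norm [Birman and Solomjak (1967)]. Suppose that a separable process $Z(u)$ has $Z(0)=0$ and increments of sub-Gaussian norm at most $\min(1,\eta\|u-v\|_\infty)$. Dudley's inequality [Vershynin (2018), Section 8.1] gives

$$E\sup_{\|u'\|\le R}Z(u)^2\le C\eta R. \tag{7}$$

For $\eta=1$ it also bounds the expected modulus of continuity on this set, at distance $\epsilon$, by $C\sqrt{R\epsilon}$. Its tail form bounds the supremum by $C(\sqrt R+x)$ with probability $1-2e^{-x^2}$. Summing over dyadic $R$ then shows that

$$\sup_u|Z(u)|/(1+\|u'\|)^{1/2}\ \text{ has sub-Gaussian norm at most }C. \tag{8}$$

In the rest of this section constants may depend on $\theta$.

5.1. *Expansion of the cost.* Fix a curve and drop the index $i$. Put $h=g^{-1}$, $H=G^{-1}$, $w=H-h$ and $r=f-\mu_0\circ h$. Let $\bar X$ be $X$ truncated at $\pm b^{1/3}$, and define

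$$p=\Big(\frac1{h'^2}+\frac{2r\bar X+\bar X^2}{a}\Big)^{-1/2},\qquad B(s)=\frac1b\int_0^s(p-h'),\qquad A(s)=\frac1b\int_0^sX\,p\,(\mu_0'\circ h).$$

Then $|p-h'|\le C|\bar X|\le Cb^{1/3}$.

The truncation is negligible in all moments. Apart from it, both integrands have the form $c_1X+c_2X^2+O(|X|^3)$ with $c_1,c_2$ bounded in $C^1$. For the linear term, integrate by parts using

$$\frac1b\int_0^sX=\sqrt\theta\int K(z)\,[W(s-bz)-W(-bz)]\,dz.$$

For the quadratic term, use that $X^2/b$ is stationary and $2b$-dependent with bounded moments. It follows that $\|A\|_\infty$ and $\|B\|_\infty$ have bounded moments of every order. It also follows that, whenever $(f,g)$ converges in $C^1\times C^1$, the processes $A$ and $B$ converge uniformly in probability to continuous limits which are functions of $W$.

Parametrize the warping function by

$$H=h+bB+bu.$$

Then $u(0)=0$, $u(1)=-B(1)$ and $H'=p+bu'$. Call $u$ *admissible* if $G\in\mathcal G$. Set

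$$\mathcal R(s)=\int_{h(s)}^{H(s)}[\mu_0(t)-\mu_0(h(s))]\,dt,\qquad T(\xi,u)=\frac1b\langle\xi,X\circ G\rangle,$$

and

$$\mathcal C(\xi,u)=a\int\frac{u'^2}{p^2H'}+\frac2{b^2}\int f'\mathcal R-2\int u\,dA-\frac2b\langle\xi,f\circ G-f\circ g\rangle-2T(\xi,u). \tag{9}$$

LEMMA 5.1. *Uniformly in $\xi$ and admissible $u_i$,*

$$b^{-2}\mathcal F(\mu_0+b\xi,G_1,\dots,G_m)=\mathrm{const}+\|\xi\|^2+\operatorname{ave}\mathcal C_i(\xi,u_i)+o_p(1)\big(1+\|\xi\|^2+\operatorname{ave}\|u_i'\|^2\big),$$

*where the constant is random but does not depend on $\xi$ or the $u_i$.*

PROOF. With probability tending to one, $\bar X_i=X_i$ on $[0,1]$ for all $i$. First take $\xi=0$. After the substitution $t=H(s)$, the cost of one curve is

$$\int(Y-\mu_0\circ H)^2H'+a\int\frac1{H'}-a.$$

Expand the square and add $\int((\mu_0\circ h)^2w)'=0$. Up to a constant, the cost becomes

$$\int\frac a{H'}+\int(Y-\mu_0\circ h)^2w'-2\int(Y-\mu_0\circ h)(\mu_0\circ h)'w-2\int Y\mathcal R'.$$

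Optimality of $h$ in the noise-free problem says that $\int(r^2-a/h'^2)w'=2\int r(\mu_0\circ h)'w$. If $e=0$, the cost therefore equals, up to a constant,

$$a\int\Big(\frac1{H'}+\frac{H'}{p^2}\Big)+2\int f'\mathcal R-2\int X\big[(\mu_0\circ h)'w+\mathcal R'\big].$$

The first integrand is $2/p+b^2u'^2/(p^2H')$. Also $\mathcal R'=(\mu_0'\circ h)ww'+O(w^2)$, so the last bracket is $(\mu_0'\circ h)\,w\,(p+bu')+O(w^2)$. Dividing by $b^2$ gives the first three terms of (9), a constant, and an error $O(b^{1/3})(\|B\|_\infty+\|u'\|)^2$.

The terms containing $e$ contribute a constant and $O(\|e\|_\infty/b)(\|B\|_\infty+\|u'\|)$. Here we used $w'=bB'+bu'$ and $|\mathcal R'|\le C|w|$.

Finally, replacing $\mu_0$ by $\mu_0+b\xi$ adds $\|\xi\|^2-2b^{-1}\operatorname{ave}\langle\xi,Y_i\circ G_i-\mu_0\rangle$. Since $\mu_0=\operatorname{ave}f_i\circ g_i$ and $\operatorname{ave}\|B_i\|_\infty^2=O_p(1)$, the lemma follows. □

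5.2. *The noise term.* Extend $h$ affinely to a $C^1$ function on $\mathbb R$, and extend $B$ and $u$ by constants. Then $T(\xi,u)$ is defined on the deterministic set

$$\mathcal U=\{u:\ u(0)=0,\ 1/(2\Delta)\le h'+bu'\le2\Delta\},$$

which contains all admissible $u$. Let $T^-$, $H_u^-$ and $G_u^-$ be defined with $B^-(s)=B(s-2b)$ in place of $B$. Put $U=-X'(B-B^-)$ and

$$N(\xi)=\sup_{u\in\mathcal U}\frac{|T^-(\xi,u)|}{(1+\|u'\|)^{1/2}},\qquad Z=1+\|A\|_\infty+\|B\|_\infty+\|U\|.$$

The process $U$ vanishes outside $[0,1+2b]$ and is $4b$-dependent. The variables $U(s)$ and $bU'(s)$ have bounded moments of every order. So does $Z$.

LEMMA 5.2. (i) *For deterministic $\xi$ we have $ET^-(\xi,0)=0$, and $N(\xi)$ has sub-Gaussian norm at most $C\|\xi\|$. Moreover $|T-T^-|\le CZ\|\xi\|$.*

(ii) *Suppose that $(f,g)$ converges in $C^1\times C^1$, that $\xi_b\rightharpoonup\xi$, and that $\xi_b-\xi$ has Wigner measure $\nu$. Then the process $T^-(\xi_b,u)-T^-(\xi_b,0)$ is stochastically equicontinuous in the supremum norm on bounded subsets of $H^1$. Its values at finitely many smooth $u$ converge in law, jointly with $W$, to those of $V_\nu(u)-V_\nu(0)$, with $V_\nu$ independent of $W$.*

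(iii) *In the situation of* (ii), *$T-T^-\to\langle\xi,q\rangle$ in probability, uniformly on bounded subsets of $H^1$. Here $q$ is a continuous deterministic function depending only on the limiting curve.*

PROOF. With $K_b=b^{-1}K(\cdot/b)$ we have

$$T^-(\xi,u)=\sqrt\theta\int v_u(x)\,dW(x),\qquad v_u(x)=\int\xi(t)K_b(G_u^-(t)-x)\,dt.$$

The value $v_u(x)$ involves $H_u^-$ only on $[x-b,x+b]$, and hence involves only increments of $W$ before $x$. So this is an Itô integral. Schur's test gives the deterministic bounds

$$\|v_u\|\le C\|\xi\|,\qquad\|v_u-v_{\tilde u}\|\le C\|\xi\|\min(1,\|u-\tilde u\|_\infty).$$

Indeed, if $\|u-\tilde u\|_\infty=d\le1$, the two kernels differ by at most $Cd/b$, and only where $|G_u^-(t)-x|\le Cb$. The increments of $T^-$ are therefore sub-Gaussian. Chaining gives the bound on $N(\xi)$ and the equicontinuity.

Let $H_\tau=\tau H+(1-\tau)H^-$. A change of variables and an integration by parts give

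$$T-T^-=\int_0^1d\tau\int U(s)\,\xi(H_\tau(s))\,ds. \tag{10}$$

The maps $H_\tau$ are uniformly bi-Lipschitz, so (i) follows.

For (ii), let $\rho(x)=\int K(z)K(z+x)\,dz$. The quadratic covariation of the integrals for $u$ and $\tilde u$ is

$$\theta\iint\xi_b(t)\xi_b(t+by)\,\rho\Big(\frac{G^-_{\tilde u}(t+by)-G_u^-(t)}b\Big)dy\,dt.$$

Only bounded $y$ contribute. Since $B$ converges uniformly to a continuous limit, the argument of $\rho$ converges uniformly in probability to $g'(t)[y+(u-\tilde u)(g(t))]$.

The Wigner measure of $\xi_b$ is $\nu$ plus a measure on $\{k=0\}$, and the latter does not affect increments. By (3), the covariations of the increments converge to those prescribed by (4). Also $\int_s^{s'}(v_u-v_0)\,dx=O(\sqrt b)$ for fixed $s,s'$, since only a set of $t$ of measure $O(b)$ contributes.

Let $I$ be a linear combination of the increments and of increments of $W$. Its quadratic variation $[I]$ is bounded and converges in probability to the variance of the claimed limit. The identity $E\exp(iI+[I]/2)=1$ now proves (ii).

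For (iii), insert the factor $H_\tau'/h'$ in (10). The error is at most $C\|U\|_{L^4}\|H_\tau'-h'\|_{L^4}=o_p(1)$, uniformly for bounded $\|u'\|$. The inner integral becomes $\langle\xi_b,(U/h')\circ G_\tau\rangle$, where $G_\tau=H_\tau^{-1}$.

We have $E[X'(s)X(s')]=\theta\rho'((s-s')/b)$, and the linear term of $p-h'$ is $-rh'^3X/a$. Hence

$$EU=-\theta\rho(0)\,rh'^3/a+O(\sqrt b)\quad\text{on }[2b,1].$$

The mean of $U$ thus contributes a term $\langle\xi,q\rangle$.

It remains to treat $\tilde U=(U-EU)/h'$. For uniformly bi-Lipschitz increasing maps,

$$\|\tilde U\circ G-\tilde U\circ\tilde G\|\le C\|\tilde U'\|\,\|G-\tilde G\|_\infty,\qquad b\|\tilde U'\|=O_p(1).$$

With probability close to one, the functions $(G_\tau-g)/b$ lie within any prescribed distance of a fixed finite set of smooth functions. We may therefore replace $G_\tau$ by finitely many deterministic maps $G$. For each of these, $\langle\xi_b,\tilde U\circ G\rangle$ has mean zero and variance $O(b)$, by $4b$-dependence. □

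5.3. *The minimal cost of one curve.* Let $\mathcal C^0$ denote (9) in the absence of noise. In that case the expansion of Lemma 5.1 is exact. For inverse warping functions we have $\|H'-h'\|\le C\|G'-g'\|$, so Assumption 2 gives

$$\|\xi\|^2+\operatorname{ave}\mathcal C_i^0(\xi,u_i)\ge c\big(\|\xi\|^2+\operatorname{ave}\|u_i'\|^2\big) \tag{11}$$

for $u_i\in\mathcal U_i\cap H_0^1$. Varying one curve at a time gives $\mathcal C_i^0(0,u)\ge c\|u'\|^2$.

Put $Du=(f\circ g)'\,(u\circ g)$. Expanding these two inequalities to second order at zero, and then letting $b\to0$, gives

$$Q(u)\ge c\|u'\|^2,\qquad\|\xi\|^2+E_\Pi\min_{u\in H_0^1}\big[Q(u)+2\langle\xi,Du\rangle\big]\ge c\|\xi\|^2. \tag{12}$$

For admissible $u$, the function $\tilde u(s)=u(s)+sB(1)$ belongs to $\mathcal U\cap H_0^1$. The maps $H$ and $h+b\tilde u$ differ by at most $2b\|B\|_\infty$, and their derivatives differ by $O(b^{1/3})$. Compare the terms of (9) one by one, and use Lemma 5.2(i) and Young's inequality. For every $\epsilon>0$ and small $b$ we get

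$$|\mathcal C(\xi,u)-\mathcal C^0(\xi,\tilde u)|\le\epsilon\|\tilde u'\|^2+C_\epsilon\big(Z^2+Z\|\xi\|+N(\xi)^{4/3}\big). \tag{13}$$

Let $\Psi(\xi)$ be the infimum of $\mathcal C(\xi,u)$ over admissible $u$. The choice $\tilde u=0$ is admissible, and $\mathcal C^0(\xi,\tilde u)\ge c\|\tilde u'\|^2-C\|\xi\|\|\tilde u'\|$. Hence every $u$ that comes within 1 of the infimum satisfies

$$|\Psi(\xi)|+\|u'\|^2\le C\big(Z+\|\xi\|+N(\xi)\big)^2. \tag{14}$$

Define $F_b(\xi)=\|\xi\|^2+\operatorname{ave}E\Psi_i(\xi)$.

LEMMA 5.3. *There is a functional $F$ on $L^2$ with a unique minimizer $\xi_0$ and the following property. If $\xi_b\rightharpoonup\xi$ and $\xi_b-\xi$ has Wigner measure $\nu$, then*

$$F_b(\xi_b)=F(\xi)+\|\xi_b-\xi\|^2-\Phi(\nu)+o(1).$$

PROOF. Consider a sequence of curves along which $(f,g)$ converges. By Lemma 5.2 and Skorokhod's representation we may assume, along subsequences, that the convergences established above hold almost surely and that $Z$ and $N(\xi_b)$ stay bounded. In particular,

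$$T(\xi_b,u_b)-T^-(\xi_b,0)\to\langle\xi,q\rangle+V_\nu(u)-V_\nu(0)$$

whenever $u_b\in\mathcal U$ and $u_b\rightharpoonup u$ in $H^1$.

For admissible sequences of this kind, the second, third and fourth terms of (9) also converge. The first term is lower semicontinuous, because its weight converges boundedly in measure to $h'^{-3}$. Conversely, any smooth $u$ with the limiting boundary values becomes admissible after adding a linear function that tends to zero, and then the first term converges too.

By (14), near-minimizers are bounded in $H^1$. Thus $\Psi(\xi_b)+2T^-(\xi_b,0)$ converges to

$$\inf_u\big[\mathcal Q(\xi,u)-2V_\nu(u)+2V_\nu(0)\big],$$

where $u(0)=0$, $u(1)=-B(1)$, the processes $A,B$ now denote the limits, and

$$\mathcal Q(\xi,u)=\int\Big[\frac{au'^2}{h'^3}+f'(\mu_\infty'\circ h)(B+u)^2\Big]-2\int u\,dA+2\langle\xi,D(B+u)-q\rangle.$$

The integral against $dA$ is defined by parts.

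Let $u_*$ minimize $\mathcal Q(\xi,\cdot)$. Then $\mathcal Q(\xi,u_*+v)=\mathcal Q(\xi,u_*)+Q(v)$ for $v\in H_0^1$. Since $u_*$ is a function of $W$, the process $V_\nu(u_*+\cdot)$ has the same law as $V_\nu$. Inequality (14) gives uniform integrability, so

$$E\Psi(\xi_b)\to E\mathcal Q(\xi,u_*)-E\sup_v[2V_\nu(v)-Q(v)].$$

This holds along every convergent sequence of curves, with uniform bounds. By Assumption 3 it may be averaged over $i$. We obtain the expansion with $F(\xi)=\|\xi\|^2+E_\Pi E\mathcal Q(\xi,u_*)$. This is a continuous quadratic polynomial in $\xi$ whose quadratic part is coercive by (12). It therefore has a unique minimizer. □

PROOF OF THEOREM 4.1. We first show that, for every fixed $R$,

$$\sup_{\|\xi\|\le R}\big|\operatorname{ave}[\Psi_i(\xi)-E\Psi_i(\xi)]\big|=o_p(1),\qquad P\Big(\sup_{\|\xi\|\le1}\operatorname{ave}N_i(\xi)^2\le C\Big)\to1. \tag{15}$$

Both $\Psi_i$ and $N_i$ depend on $\xi$ only through quantities $b^{-1}\langle\xi,\varphi\rangle$. The functions $\varphi$ involved have Lipschitz norm at most $b^{-3/5}$, both in expectation and simultaneously for all $i$ with probability tending to one.

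Project $\xi$ onto step functions with $\lceil b^{-5/3}\rceil$ equal cells, and then onto a net of mesh $b^2$. This changes $\Psi_i$, $N_i$ and $E\Psi_i$ by $O(b^{1/15})$. The net has $\exp(O(b^{-5/3}\log(1/b)))$ points.

With probability tending to one, all $Z_i\le b^{-1/100}$. By (14), the variables $\Psi_i(\xi)1\{Z_i\le b^{-1/100}\}$ have subexponential norm $O(b^{-1/50})$, and the truncation changes their means by $o(1)$. Bernstein's inequality bounds the probability of a fixed deviation of their average by $2\exp(-cmb^{1/25})$. Since $7/4-1/25>5/3$, a union bound proves the first part of (15). The second part follows in the same way from Lemma 5.2(i).

Put $\hat\xi=(\hat\mu-\mu_0)/b$. Compare the minimizer of (2) with the choice $\xi=0$, $\tilde u_i=0$. Lemma 5.1, (11), (13) and (15) give, with probability tending to one,

$$\|\hat\xi\|^2+\operatorname{ave}\|\hat u_i'\|^2\le C\big(1+\|\hat\xi\|^{4/3}\big).$$

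So the left side is bounded by a constant. Lemma 5.1, (14) and (15) now give

$$F_b(\hat\xi)\le\inf_{\|\xi\|\le R}F_b(\xi)+o_p(1).$$

Let $R$ increase and the tolerance decrease slowly enough. We obtain events $\Omega_b$ on which $\hat\xi$ is bounded and $F_b(\hat\xi)\le F_b(\xi_b)+o(1)$ for every bounded sequence $\xi_b$.

Choose outcomes in $\Omega_b$. Pass to a subsequence on which $\hat\xi\rightharpoonup\xi$, the difference $\hat\xi-\xi$ has Wigner measure $\nu$, and $\|\hat\xi-\xi\|^2\to M\ge|\nu|$. For any finite $\nu'$, compare $\hat\xi$ with $\xi_0$ plus the sequence constructed in Section 3.1. Lemma 5.3 gives

$$[F(\xi)-F(\xi_0)]+[M-|\nu|]\le J(\nu)-J(\nu').$$

Both brackets are nonnegative. Taking $\nu'=\nu$ shows that $\xi=\xi_0$ and $M=|\nu|$. Taking arbitrary $\nu'$ shows that $\nu$ maximizes $J$. □

**6. The threshold.** We use the Sudakov–Fernique inequality [Adler and Taylor (2007), Theorem 2.2.3]. It says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

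LEMMA 6.1. *For every finite $\nu$, $\Phi(\nu)\le\theta\int\lambda\,d\nu$.*

PROOF. Since $2(1-\cos x)\le x^2$, the increments of $V_\nu$ are dominated by those of the linear Gaussian process $\mathcal L$ with $E\mathcal L(u)^2=\theta\int k^2S\,u(g(t))^2d\nu$. For a $Q$-orthonormal basis $(u_j)$,

$$E\sup_u[2\mathcal L(u)-Q(u)]=\sum_jE\mathcal L(u_j)^2=\theta\int k^2S\chi\,d\nu.$$

Integrate with respect to $\Pi$. □

For a point mass $M$ at $(t,k)$, the process (4) is

$$V(u)=\sqrt v\,\varrho\cos\big(k\,u(g(t))-\Theta\big) \tag{16}$$

with $v=\theta S(t,k)M$. Here $\Theta$ is uniform on $(-\pi,\pi)$ and $\varrho^2/2$ is an independent standard exponential variable. For small point masses, Lemma 6.1 is almost an equality.

LEMMA 6.2. *For the process* (16) *and $\tau=k^2\chi(t)$,*

$$E\sup_u[2V(u)-Q(u)]=\tau v\,[1-d(\tau^2v)],$$

*where $d$ is a universal function with $\frac12e^{-32/x}\le d(x)\le2e^{-1/(4x)}$.*

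PROOF. The minimum of $Q(u)$ subject to $ku(g(t))=y$ is $y^2/\tau$. The expectation therefore equals $\tau^{-1}E\,\omega(\tau\sqrt v\varrho)$, where

$$\omega(\gamma)=\frac1\pi\int_0^\pi\max_z\big[2\gamma\cos z-(z-\Theta)^2\big]d\Theta.$$

The maximizer lies in $[0,\Theta]$ and solves $z+\gamma\sin z=\Theta$. The left side is concave on $[0,\pi]$. Hence the maximizer increases from $0$ to $z_0$ as $\Theta$ runs through $(0,\pi)$, where $z_0$ is the first positive solution of $z+\gamma\sin z=\pi$. Using $\int_{z_0}^\pi(1+\gamma\cos z)\,dz=0$, we get

$$\omega'(\gamma)=\frac2\pi\int_0^{z_0}\cos z\,(1+\gamma\cos z)\,dz=\gamma-\frac2{\pi\gamma}\int_{z_0}^\pi(1+\gamma\cos z)^2dz.$$

Thus $0\le\omega(\gamma)\le\gamma^2/2$, with equality on the right for $\gamma\le1$, when $z_0=\pi$. Also $\omega(\gamma)\le2\gamma\le\gamma^2/4$ for $\gamma\ge8$.

Put $d(x)=1-E\omega(\sqrt x\varrho)/x$. Both bounds now follow from $E[(\varrho^2/2)1\{\varrho^2/2>y\}]=(1+y)e^{-y}$. □

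PROOF OF THEOREM 4.2. By Theorem 4.1 it suffices to bound the mass $M=|\nu|$ of an arbitrary maximizer $\nu$. Note that $J(\nu)\ge J(0)=0$. Write $\theta=(1+\delta)\theta_c$. Lemma 6.1 gives

$$0\le J(\nu)\le\delta M-\theta\int[\lambda(t_*,k_*)-\lambda]\,d\nu. \tag{17}$$

(i) If $\delta<0$, then (17) forces $M=0$.

(ii) Let $\delta>0$. By Lemma 6.2, a point mass $M_1$ at $(t_*,k_*)$ has

$$J\ge M_1\big[\delta-2(1+\delta)e^{-c/(\theta M_1)}\big].$$

For small $M_1$ this is at least $\delta M_1/2$. Then (17) gives $M\ge M_1/2$.

(iii) For small $\delta$ we can take $M_1=c/\log(1/\delta)$, which gives the lower bound. Assumption 4 and (17) give $\int\operatorname{dist}^2d\nu\le C\delta M$, and hence $\int\operatorname{dist}\,d\nu\le C\sqrt\delta M$.

For the upper bound put $\epsilon=\delta^{1/6}$. For real $x,y$,

$$|e^{ix}-1|^2\le(1+\epsilon)|e^{iy}-1|^2+(2/\epsilon)(x-y)^2.$$

So the increments of $V_\nu$ are dominated by those of a sum of two independent processes. The first is (16) at $(t_*,k_*)$, with

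$$v=(1+\epsilon)\theta\int S\,d\nu=(1+\epsilon)\theta M\,[S(t_*,k_*)+O(\sqrt\delta)].$$

The second is a linear process $\mathcal L$ with

$$E\mathcal L(u)^2=\frac{2\theta}\epsilon\int S\,\big[ku(g(t))-k_*u(g(t_*))\big]^2d\nu.$$

Split $Q=(1-\epsilon)Q+\epsilon Q$. The computation in Lemma 6.1 gives

$$E\sup_u[2\mathcal L-\epsilon Q]\le\frac C{\epsilon^2}\int S\,\big[(k-k_*)^2+|t-t_*|\big]d\nu\le C\epsilon M.$$

Apply Lemma 6.2 to the first process, with $\tau=k_*^2\chi(t_*)/(1-\epsilon)$. We have $E_\Pi[\tau v]\le(1+C\epsilon)M$. On a fixed set of positive $\Pi$-measure, $\tau\ge c$ and $v\ge cM$. Consequently

$$M\le\Phi(\nu)\le M\big(1+C\delta^{1/6}-ce^{-C/M}\big).$$

This gives $M\le C/\log(1/\delta)$ for small $\delta$.

(iv) Since $\hat K$ is analytic and nonzero, there is a small $k_0>0$ with $S(t,k_0)\ge c$ for all $t$ and all curves. Place mass $M_1/l$ at each of the points $(j/(l+1),k_0)$, $j=1,\dots,l$. A piecewise linear $u$ bounded by $\pi/k_0$ makes all $l$ cosines in (16) equal to one, and it has $Q(u)\le Cl^2$. So

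$$\max J\ge c\sqrt{\theta M_1l}-M_1-Cl^2.$$

Optimize over $M_1$ and take $l$ to be a small multiple of $\theta$. This gives $\max J\ge c\theta^2$ for large $\theta$.

For $0<\eta\le1$ let $M_\eta=\nu\{\eta\le k\le1/\eta\}$. Split $V_\nu$ into the independent parts with $k<\eta$ and $k\ge\eta$. Their increment variances are at most

$$C\theta M\min(1,\eta^2\|u-v\|_\infty^2)\quad\text{and}\quad C\theta(M_\eta+\eta M)\min(1,\|u-v\|_\infty^2).$$

Put $E_0=\theta(M_\eta+\eta M)$. By (7), the supremum of $|V_\nu(u)-V_\nu(0)|$ over $\|u'\|\le R$ has second moment at most $CE_0R$. Use this directly for $R=E_0^{1/3}$. On the larger dyadic shells use it together with $(x-y)_+\le x^2/(4y)$ and $Q(u)\ge c\|u'\|^2$. Summing gives $\Phi(\nu)\le CE_0^{2/3}$. Hence

$$M+c\theta^2\le\Phi(\nu)\le C[\theta(M_\eta+\eta M)]^{2/3}.$$

This implies $M\le C\theta^2$. For a sufficiently small fixed $\eta$ it then implies

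$$M\ge M_\eta\ge c\theta^2. \tag{18}$$

The proof is complete. □

**7. Counting peaks.** Oscillation energy could in principle sit in a few spikes of width $b$, which would add only finitely many peaks. Such a spike has a continuous spectrum at a single time. The next lemma rules this out.

LEMMA 7.1. *If $\nu$ maximizes $J$, then its restriction to each line $\{t_0\}\times[0,\infty)$ is purely atomic.*

PROOF. Mass at $t_0=0$ or $1$ does not affect $\Phi$, so a maximizer has none. Let $0<t_0<1$, and suppose that the restriction has a nonatomic part $\nu_1\ne0$. For a measurable function $|w|\le1$ put $\nu^s=\nu+sw\nu_1$, $0\le s\le1$. Constants below do not depend on $w$, $s$ or the curve.

Define

$$\mathcal V(x)=\sup\{2V_{\nu^s}(u)-Q(u):\ u\in H_0^1,\ u(g(t_0))=x\}.$$

Decompose $u$ into a function vanishing at $g(t_0)$ and its $Q$-orthogonal complement. Translation invariance then shows that $\mathcal V(x)+x^2/\chi(t_0)$ is stationary in $x$.

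For $\beta\ge1$, let $\langle\cdot\rangle_\beta$ denote expectation over independent $x,x'$ with density proportional to $e^{\beta\mathcal V}$. Put

$$\Phi_\beta(s)=\beta^{-1}E_\Pi E\log\int e^{\beta\mathcal V(x)}dx.$$

By (8) there is a sub-Gaussian variable $N\geq1$ such that $\mathcal V(x)\le CN^2-cx^2$ for all $x$, and $\mathcal V(x)\ge-CN$ for $|x|\le1$. It follows that $\Phi_\beta(s)\to\Phi(\nu^s)$ as $\beta\to\infty$. It also follows that $E\langle\cosh3x\rangle_\beta\le Ee^{CN}\le C$.

Gaussian integration by parts gives $\Phi_\beta'(s)=\int\Gamma w\,d\nu_1$, where

$$\Gamma(k)=2\theta\,E_\Pi\Big[S(t_0,k)\,\beta E\big\langle1-\cos k(x-x')\big\rangle_\beta\Big].$$

We claim that, uniformly in $\beta$,

$$\beta E\big\langle(x-x')^2e^{|x-x'|}\big\rangle_\beta\le C. \tag{19}$$

Add $zx$ to $\mathcal V(x)$, where $0\le z\le1$. By stationarity, the resulting random density has the law of the original one translated by $z\chi(t_0)/2$. So the left side of (19) is unchanged. Moreover

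$$\beta\big\langle(x-x')^2e^{|x-x'|}\big\rangle_\beta\le C\beta\big\langle(x-x')(\sinh3x-\sinh3x')\big\rangle_\beta=2C\frac d{dz}\langle\sinh3x\rangle_\beta.$$

Integrate over $z$, take expectations and use the bound on $E\langle\cosh3x\rangle_\beta$. This proves (19).

The function $S(t_0,\cdot)$ extends to an entire function bounded by $C(1+|k|^2)^{-2}$ on the strip $|\operatorname{Im}k|<1$. By (19), every $\Gamma$ therefore belongs to the set $\mathcal K$ of functions that are analytic on this strip, real on $\mathbb R$, and bounded in modulus by $C/(1+|k|^2)$.

The set $\mathcal K$ is convex, and it is compact in $L^1(\nu_1)$ by Montel's theorem. No member equals one $\nu_1$-almost everywhere, since an analytic function equal to one on an uncountable set is constant. By the Hahn–Banach theorem we can choose $w$ so that $\int(\Gamma-1)w\,d\nu_1\ge c>0$ for all $\Gamma\in\mathcal K$.

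Integrating over $s$ and letting $\beta\to\infty$ gives $J(\nu+w\nu_1)\ge J(\nu)+c$. This contradicts the choice of $\nu$. □

PROOF OF THEOREM 4.3. (i) Approximate $\xi_0$ in $L^2$ by a smooth $\eta$ with compact support in $\{\mu_\infty'\ne0\}$. For small $b$, the derivative of $\mu_0+b\eta$ has everywhere the sign of $\mu_0'$. Let $\eta$ approach $\xi_0$ slowly and apply Theorem 4.2(i).

(ii) Suppose that the conclusion fails. Then, along a subsequence, there are outcomes in $\Omega_b$ and functions $\varphi_b$ with a bounded number of monotone pieces such that $\|\varphi_b-\hat\mu\|=o(b)$.

Choose smooth $\eta_b\to\xi_0$ in $L^2$ with $b\|\eta_b'\|_\infty\to0$. Put $\ell_b=\mu_0+b\eta_b$ and $\zeta=(\varphi_b-\ell_b)/b$. Extend $\ell_b$ by constants and $\zeta$ by zero. By Theorem 4.1 we may assume that $\zeta$ has a Wigner measure $\nu$ which maximizes $J$, and that $\|\zeta\|^2\to M=|\nu|$.

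Let $z$ be the convolution of $\zeta$ with the $N(0,b^2)$ density. We first show that

$$b\|z\|_\infty^2\to0. \tag{20}$$

Otherwise, for some $t_b\to t_0$, the functions $\sqrt b\,\zeta(t_b+b\,\cdot)$ have a nonzero weak limit $\eta$ in $L^2(\mathbb R)$ along a subsequence. Write $\zeta$ as $b^{-1/2}\eta((\cdot-t_b)/b)$ plus a remainder. The cross terms in (3) tend to zero. So $\nu$ dominates the measure $\pi^{-1}|\hat\eta(k)|^2dk$ on the line $t=t_0$, contrary to Lemma 7.1.

Gaussian convolution does not increase the number of monotone pieces [Schoenberg (1950)]. Apply this to $b\zeta+\ell_b$, and put $L=\|\mu_\infty'\|_\infty$. The real line splits into a bounded number of intervals, on each of which either $z'\ge-(L+o(1))/b$ or $z'\le(L+o(1))/b$.

Let $0\le\phi\le1$ be a smooth cutoff and put $y=\phi z$. On each interval, either the positive or the negative part of $(y|y|)'=2|y|y'$ is at most $2|y|[(L+o(1))/b+|\phi'z|]$. Hence, by (20),

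$$b\int\big|(y|y|)'\big|\le Cb\|z\|_\infty^2+4L\int|y|+o(1)\le4L\,\big(|\operatorname{supp}\phi|\,M\big)^{1/2}+o(1).$$

For real $x,x'$ we have $(x-x')^2\le2\big|x|x|-x'|x'|\big|$. Therefore

$$\int[y(t+sb)-y(t)]^2dt\le2sb\int\big|(y|y|)'\big|.$$

By (3), the left side tends to $2\int\phi^2(1-\cos sk)e^{-k^2}d\nu$. Average over $s\in[0,1]$ and let $\phi$ decrease to the indicator of a closed interval $I$. We obtain

$$\int_{t\in I}\Big(1-\frac{\sin k}k\Big)e^{-k^2}\,\nu(dt,dk)\le2L\,(|I|\,M)^{1/2}. \tag{21}$$

The integrand is positive for $k>0$. We now contradict (21) in each case.

In case (a), let $I$ be the interval of radius $\delta^{1/4}$ around $t_*$. By Theorem 4.2(iii), at least half of the mass of $\nu$ lies within $\delta^{1/4}$ of $(t_*,k_*)$ when $\delta$ is small. Then (21) gives $M\le C\delta^{1/4}$. This contradicts $M\ge c/\log(1/\delta)$ for small $\delta$.

In case (b), take $I=[0,1]$. By (18) the left side of (21) is at least $c\theta^2$. The right side is at most $C\theta$, which is impossible for large $\theta$.

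In case (c) we have $L=0$, so $\nu$ is concentrated on $\{k=0\}$. Then $J(\nu)\le0$ by Lemma 6.1, whereas $\max J>0$ for $\theta>\theta_c$. □

## REFERENCES

- ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry*. Springer, New York.
- ALLASSONNIÈRE, S., AMIT, Y. and TROUVÉ, A. (2007). Towards a coherent statistical framework for dense deformable template estimation. *J. Roy. Statist. Soc. Ser. B* **69** 3–29.
- BALANOV, A., HULEIHEL, W. and BENDORY, T. (2024). Einstein from noise: statistical analysis. arXiv:2407.05277.
- BIGOT, J. and GENDRE, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.* **41** 923–956.
- BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.
- CHAKRABORTY, A. and PANARETOS, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli* **27** 1103–1130.
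- DEVILLIERS, L., PENNEC, X. and ALLASSONNIÈRE, S. (2017). Inconsistency of template estimation with the Fréchet mean in quotient space. arXiv:1703.01232.
- GASSER, T. and MÜLLER, H. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* **11** 171–185.
- GÉRARD, P. (1991). Mesures semi-classiques et ondes de Bloch. *Séminaire sur les Équations aux Dérivées Partielles 1990–1991*, Exp. XVI. École Polytechnique, Palaiseau.
- IMRY, Y. and MA, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* **35** 1399–1401.
- KIM, W. M., DASGUPTA, S. and SRIVASTAVA, A. (2023). Peak-persistence diagrams for estimating shapes and functions from noisy data. arXiv:2305.04826.
- KNEIP, A. and GASSER, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20** 1266–1305.
- LARKIN, A. I. (1970). Effect of inhomogeneities on the structure of the mixed state of superconductors. *Soviet Phys. JETP* **31** 784–786.
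- LIONS, P.-L. and PAUL, T. (1993). Sur les mesures de Wigner. *Rev. Mat. Iberoamericana* **9** 553–618.
- MIOLANE, N., HOLMES, S. and PENNEC, X. (2017). Template shape estimation: correcting an asymptotic bias. *SIAM J. Imaging Sci.* **10** 808–844.
- PARISI, G. and SOURLAS, N. (1979). Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.* **43** 744–745.
- RAMSAY, J. and LI, X. (1998). Curve registration. *J. Roy. Statist. Soc. Ser. B* **60** 351–363.
- SCHOENBERG, I. J. (1950). On Pólya frequency functions II: variation-diminishing integral operators of the convolution type. *Acta Sci. Math. (Szeged)* **12** 97–106.
- SCHULZ, U., VILLAIN, J., BRÉZIN, E. and ORLAND, H. (1988). Thermal fluctuations in some random field models. *J. Statist. Phys.* **51** 1–27.
- VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
- WANG, K. and GASSER, T. (1997). Alignment of curves by dynamic time warping. *Ann. Statist.* **25** 1251–1276.
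- WANG, K. and GASSER, T. (1999). Synchronizing sample curves nonparametrically. *Ann. Statist.* **27** 439–460.
- YIN, J. and LING, S. (2026). Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546.
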